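# Elementary Proofs of the Error Guarantees for Distributed Bayesian Inference in Linear Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The location-scatter Wasserstein posterior (LS-WASP) of Srivastava and Xu (2021) combines subset posterior draws by centering and scaling them. Its main guarantees are that the Monte Carlo and statistical errors are both $o(n^{-1/2})$. We give short proofs of both for the posterior distributions given the augmented data, with no limit on the growth of the number of subsets. The Monte Carlo bound comes from one trace identity. The statistical bound comes from the triangle inequality and one variance calculation. The latter bound is false for some overlapping subsets, so we prove it under a necessary and sufficient condition that disjoint subsets always meet. If the random effects are instead integrated out, we show that the location-scatter hypothesis of the original theorems can never hold.

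**Key words:** Data Augmentation; Divide-and-Conquer; Monte Carlo Error; Statistical Error; Wasserstein Barycenter.

## 1 Introduction

Bounding the error of a Wasserstein posterior (WASP) looks difficult because its covariance matrix is known only through a nonlinear matrix equation. In linear mixed-effects models, the matrices entering this equation are random, and their number grows with the sample size. Srivastava and Xu (2021), hereafter SX, state in their Theorems 4.1 and 4.2 that the Monte Carlo and statistical errors of the LS-WASP are nevertheless $o(n^{-1/2})$, where $n$ is the number of subjects. We prove these guarantees by elementary arguments.

Earlier work falls into three groups. The first treats linear models. Theorem 1 of Srivastava et al. (2018) compares the means and covariance matrices of the WASP and the full data posterior in weighted regression, provided that all the subset information matrices converge uniformly. SX base their statistical guarantee on that theorem. Their Monte Carlo guarantee uses Markov chain central limit theorems and the convergence rates of the subset samplers. These two papers are the closest to ours.

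The second group uses posterior asymptotics in regular models. Li et al. (2017) and Ou et al. (2021) study one-dimensional functionals. Shyamalkumar and Srivastava (2020) extend the LS-WASP to other likelihoods through Laplace approximations, for a bounded number of disjoint subsets.

The third group studies how a barycenter responds to changes in its inputs. It includes results for covariance matrices (Kroshnin et al., 2021), Hölder bounds for compactly supported measures (Carlier et al., 2024), and local Lipschitz bounds for elliptical barycenters (del Barrio et al., 2026).

Our main simplification is that the statistical error requires no analysis of the matrix equation. After centering, the full data posterior is a competitor in the minimization that defines the WASP, and this alone controls the covariance. For the Monte Carlo error, a trace identity gives a deterministic bound, so second moments replace the central limit theorems and SX's Assumption 5 is not needed. A moment bound handles arbitrarily many subsets, where the uniform convergence required by Srivastava et al. (2018) can fail. Beyond textbook facts, we import only the formula for Gaussian barycenters, on which the algorithm itself is based. We have not seen the supplement of SX, so these comparisons refer to the arguments as described in their main text.

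The original statements need care on three points, all addressed in Section 4:

- They have content only for posteriors that condition on the random effects.
- The limits imposed on the design must be read uniformly.
- The overlap between subsets must be restricted in the statistical guarantee.

## 2 Background on the augmented linear mixed-effects model

Following van Dyk (2000) and SX, the response of subject $i$ is

$$y_i=X_i\beta+Z_iLb_i+e_i,\qquad b_i\sim N_q(0,I),\qquad e_i\sim N_{s_i}(0,\sigma_0^2R_i),\qquad i=1,\dots,n, \tag{1}$$

where all the $b_i$ and $e_i$ are independent, $\beta\in\mathbb R^p$, and $L$ is a $q\times q$ lower triangular matrix. The matrices $X_i$, $Z_i$, $R_i\succ0$ and the variance $\sigma_0^2$ are known. The parameter $\theta=\{\beta,\operatorname{vech}(L)\}\in\mathbb R^d$ has a flat prior and true value $\theta_0$. We write $P^n_{\theta_0}$ for the true law of the data and $\|\cdot\|$ for the Euclidean or Frobenius norm.

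Given $b=(b_1,\dots,b_n)$, model (1) is a linear regression. Let $E_q$ satisfy $\operatorname{vec}(L)=E_q\operatorname{vech}(L)$, and put

$$G_i=\sigma_0^{-1}R_i^{-1/2}\,[\,X_i,\ (b_i^T\otimes Z_i)E_q\,],\qquad a_i=E\|G_i\|^2 .$$

Then $\sigma_0^{-1}R_i^{-1/2}y_i=G_i\theta_0+\varepsilon_i$, where the $\varepsilon_i$ are independent standard normal vectors, independent of $b$. The $G_i$ are independent Gaussian matrices, and

$$E(G_i^TG_i)=\sigma_0^{-2}\operatorname{diag}\{X_i^TR_i^{-1}X_i,\ E_q^T(I\otimes Z_i^TR_i^{-1}Z_i)E_q\}. \tag{2}$$

## 3 Distributed Bayesian inference using the LS-WASP

### 3.1 First step: forming the subsets

Let $\mathcal I_1,\dots,\mathcal I_k\subseteq\{1,\dots,n\}$ each contain $m_j=m$ subjects. The index $j=0$ denotes the full data, so $\mathcal I_0=\{1,\dots,n\}$ and $m_0=n$. Let $N_i$ be the number of the $k$ subsets that contain subject $i$. We measure the departure from an exact partition by

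$$\rho_n=\frac1n\sum_{i=1}^n(N_i-1)^2a_i .$$

### 3.2 Second step: sampling on the subsets

Raising the $j$th likelihood given $b$ to the power $n/m_j$ produces the posterior $N(\mu_j,\Sigma_j)$, where

$$H_j=\frac1{m_j}\sum_{i\in\mathcal I_j}G_i^TG_i,\qquad \mu_j=\theta_0+\frac1{m_j}H_j^{-1}\sum_{i\in\mathcal I_j}G_i^T\varepsilon_i,\qquad \Sigma_j=\frac1nH_j^{-1}. \tag{3}$$

We call it $\Pi_n$ if $j=0$ and $\Pi_{jm}$ otherwise. The prediction (P) step of SX's blocked sampler, their step (ii′), draws exactly from $\Pi_{jm}$. Subset $j$ returns draws $\theta_j^{(1)},\dots,\theta_j^{(T)}$ with empirical mean $\hat\mu_j$ and covariance matrix $\hat\Sigma_j$. Let $P^k$ be the law of all the draws given the data.

### 3.3 Third step: combining the draws

The Wasserstein distance $W_2(\nu,\nu')$ is the infimum of $(E\|U-U'\|^2)^{1/2}$ over couplings of $U\sim\nu$ and $U'\sim\nu'$. The WASP $\overline\Pi_n$ minimizes $\nu\mapsto\sum_{j=1}^kW_2^2(\nu,\Pi_{jm})$. For nondegenerate Gaussian inputs $N(\mu_j,\Sigma_j)$, the unique minimizer is $N(\overline\mu,\overline\Sigma)$, where

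$$\overline\mu=\frac1k\sum_{j=1}^k\mu_j,\qquad \overline\Sigma=\frac1k\sum_{j=1}^k\big(\overline\Sigma^{1/2}\Sigma_j\overline\Sigma^{1/2}\big)^{1/2}, \tag{4}$$

and the second equation has exactly one positive definite solution (Agueh and Carlier, 2011, Theorem 6.1; Álvarez-Esteban et al., 2016). We call this solution the barycenter of the $\Sigma_j$.

Let $\hat{\overline\mu}$ and $\hat{\overline\Sigma}$ solve (4) with inputs $\hat\mu_j$ and $\hat\Sigma_j$. The LS-WASP transforms $\theta_j\sim\Pi_{jm}$ into

$$\overline\theta_T=\hat{\overline\mu}+\hat{\overline\Sigma}^{1/2}\hat\Sigma_j^{-1/2}(\theta_j-\hat\mu_j).$$

Let $\overline\Pi_T$ be the law of $\overline\theta_T$ with the estimates held fixed. Our bound is simultaneous in $j$, so it also covers the mixture of these laws over $j$.

## 4 Theoretical properties of the LS-WASP

### 4.1 Monte Carlo and statistical errors

We use the following assumptions as $n\to\infty$.

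**A1.** The dimensions $p$ and $q$ are fixed, $m\to\infty$, and $km/n\to1$.

**A2.** For some positive definite $\Omega_{XX}$ and $\Omega_{ZZ}$, uniformly in $j=0,\dots,k$,

$$\frac1{m_j}\sum_{i\in\mathcal I_j}X_i^TR_i^{-1}X_i\to\sigma_0^2\Omega_{XX},\qquad \frac1{m_j}\sum_{i\in\mathcal I_j}Z_i^TR_i^{-1}Z_i\to\sigma_0^2\Omega_{ZZ},\qquad \max_{i\in\mathcal I_j}\frac{a_i}{m_j}\to0 .$$

**A3.** There is a constant $\tau$ such that, for every $j\ge1$ and every polynomial $g$ of degree at most two, $T^{-1}\sum_tg(\theta_j^{(t)})$ estimates $\int g\,d\Pi_{jm}$ with mean squared error at most $\tau\operatorname{var}_{\Pi_{jm}}(g)/T$ under $P^k$.

Assumption A1 follows from SX's Assumptions 2 and 3. Assumption A2 is our precise form of their Assumption 4. By (2), it gives, uniformly in $j$,

$$EH_j\to\Omega=\operatorname{diag}\{\Omega_{XX},\,E_q^T(I\otimes\Omega_{ZZ})E_q\}\succ0 .$$

SX do not display the third limit in A2. It follows from the first two when these are limits of running averages along the subjects of each subset, uniformly over all subsets. Indeed, the first $l$ of the $a_i$ in a subset then sum to $l\operatorname{tr}\Omega+o(m)$, uniformly in $l\le m$, and we take successive differences. Example (b) below shows that the statistical guarantee fails under a weaker reading.

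SX describe their assumption as covering the full data, but display it only for the subsets. We do not need the case $j=0$ in Theorem 4.1. When $\rho_n\to0$, it follows from the other cases because $n^{-1}\sum_i|N_i-1|a_i\le\rho_n$.

Assumption A3 holds automatically, with $\tau=1$, for the P step with $b$ held fixed, whose draws are independent. It also admits any stationary chain whose lag-$t$ correlations are at most $\lambda^t$ for a common $\lambda<1$, with $\tau=(1+\lambda)/(1-\lambda)$. SX's Assumption 1 asks that the posteriors share a location-scatter family, which holds by (3).

We first bound the Monte Carlo error.

**Theorem 4.1** *Suppose that A1–A3 hold and that, for some $\alpha>0$, $T\ge kn^\alpha$ for all large $n$. This is so in particular if $n=o(\sqrt T)$. Then, for almost every data sequence,*

$$W_2(\overline\Pi_T,\overline\Pi_n)=o(n^{-1/2})\quad\text{in }P^k\text{-probability}.$$

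All proofs are in the Supplementary Materials below. The next theorem determines exactly when the statistical error is negligible.

**Theorem 4.2** *If A1 and A2 hold, then $nE\,W_2^2(\Pi_n,\overline\Pi_n)\le C\rho_n+o(1)$ for a constant $C$. Moreover,*

$$W_2(\Pi_n,\overline\Pi_n)=o(n^{-1/2})\quad\text{in }P^n_{\theta_0}\text{-probability}$$

*if and only if $\rho_n\to0$. This condition always holds for disjoint subsets.*

Both bounds pass to functions of $\theta$, including $D=LL^T$. Write $f\nu$ for the law of $f(\theta)$ when $\theta\sim\nu$.

**Corollary 4.3** *Suppose that the assumptions of Theorem 4.1 hold, $\rho_n\to0$, and $\|f(x)-f(x')\|\le C_f(1+\|x\|+\|x'\|)\|x-x'\|$ for all $x,x'$. Then $W_2(f\overline\Pi_T,f\Pi_n)=o(n^{-1/2})$ in probability under the joint law of the data and the draws.*

### 4.2 Scope of the guarantees

Three examples explain the conditions that we have made explicit. Take $p=q=1$, $\sigma_0=1$, $R_i=I_2$, $X_i=(1,0)^T$, and $Z_i=(0,z_i)^T$. Every $H_j$ is then diagonal, so (4) averages the standard deviations.

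**(a) Overlap.** Let $z_i=1$ and $k=m$. Suppose that one subject belongs to every subset and each other subject belongs to exactly one. Then $n=m(m-1)+1$ and SX's Assumptions 1–4 hold, but $\rho_n\to2$. Their Theorem 4.2 therefore fails for these subsets.

**(b) Dominant subjects.** Take an exact partition with $k\to\infty$. Let $z_i=\sqrt m$ for one subject in each subset and $z_i=0$ otherwise. The first two limits in A2 hold. The standard deviation of $\sqrt nL$ tends to one under $\Pi_n$. Under $\overline\Pi_n$ it is an average of $k$ independent copies of $1/|b_1|$, which diverges.

**(c) Rough functions.** SX's corollary imposes only a growth bound on $f$. Let $z_i=1$, take disjoint subsets with $n=km+1$, and put $f(\theta)=1(\beta>\beta_0)$. Under both $\Pi_n$ and $\overline\Pi_n$, the variable $\sqrt n(\beta-\beta_0)$ is normal with unit variance and a mean that is bounded in probability. The two means differ by a $N\{0,1/(n-1)\}$ variable. Hence $W_2^2(f\Pi_n,f\overline\Pi_n)$ has exact order $n^{-1/2}$, and a growth bound is not enough.

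SX's theorems can also be read as statements about posteriors given $y$ alone. Their Assumption 1 then requires a nonrandom law $Q$ such that the full data posterior of $\operatorname{vech}(L)$ belongs almost surely to $\mathcal F(Q)$, the family of positive definite affine images of $Q$.

**Proposition 4.4** *Fix $n$, the design, and $Q$. Under flat priors, the posterior of $\operatorname{vech}(L)$ given $y$ alone belongs to $\mathcal F(Q)$ with probability zero. The same is true if $L$ is restricted to have a positive diagonal.*

Under this second reading, both of SX's theorems are therefore vacuously true, even if $Q$ may depend on $n$.

## 5 Discussion

The arguments apply beyond model (1). Take any Gaussian regression with a nonrandom design, disjoint subsets, and $H_j\to\Omega$ uniformly. The first two steps of Section S.3 then prove the Wasserstein bound of Srivastava et al. (2018, Theorem 1) with no need for Lemma S.1. Inequality (9) uses only means and covariance matrices, so it compares the estimated and exact LS-WASP transformations in any model.

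We have not shown that the LS-WASP is accurate when the random effects are integrated out or redrawn at each iteration, as they are in practice. By Proposition 4.4, such a result would need hypotheses different from those of SX. The results of Ou et al. (2021) suggest that these would include a limit on the growth of $k$.

## Supplementary Materials

Constants $C$ and $c>0$ do not depend on $n$, $i$, or $j$.

### S.1 Preliminary bounds

For a Gaussian vector $\zeta$ of any mean and dimension, and $r\ge1$,

$$E\|\zeta\|^{2r}\le C_r(E\|\zeta\|^2)^r,\qquad Ee^{-\|\zeta\|^2/2}\le(1+E\|\zeta\|^2)^{-1/2}. \tag{5}$$

The first bound follows from the scalar case by Minkowski's inequality. For the second, rotate $\zeta$ to have independent coordinates. A $N(u,v)$ coordinate contributes the factor $\{(1+v)e^{u^2/(1+v)}\}^{-1/2}\le(1+v+u^2)^{-1/2}$, and $\prod_l(1+x_l)\ge1+\sum_lx_l$ for $x_l\ge0$.

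For $A\succeq0$ and $B\succeq\lambda I$ with $\lambda>0$,

$$\|A^{1/2}-B^{1/2}\|\le\lambda^{-1/2}\|A-B\|. \tag{6}$$

Indeed, $Y=A^{1/2}-B^{1/2}$ satisfies $A-B=A^{1/2}Y+YB^{1/2}$, so $\operatorname{tr}\{Y(A-B)\}\ge\lambda^{1/2}\|Y\|^2$.

The next lemma controls the information matrices through the classical Gaussian integral for a determinant. See Mourtada (2022) for a related use of Laplace transforms to bound inverse sample covariance matrices.

**Lemma S.1** *Assume A1 and A2. For each $r\ge1$ and all sufficiently large $n$, every $H_j$ is almost surely invertible and $E\|H_j\|^r+E\|H_j^{-1}\|^r\le C_r$. Moreover, $\max_jE\|H_j^{-1}-\Omega^{-1}\|^4\to0$.*

*Proof.* Write $H=H_j$, and let $i$ range over $\mathcal I_j$. Since $\sum_ia_i/m_j=\operatorname{tr}EH\le C$, Minkowski's inequality and (5) bound every moment of $\|H\|$. By independence,

$$E\|H-EH\|^2\le C\sum_i(a_i/m_j)^2\to0 .$$

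Thus $H\to\Omega$ in probability, uniformly in $j$.

For large $n$ we have $EH\succeq cI$. Fix $\eta>0$ with $c/\eta>4r+d$, and take $n$ so large that every $a_i/m_j\le\eta$. For $v\in\mathbb R^d$, the numbers $u_i=E\|G_iv\|^2/m_j$ are at most $\eta\|v\|^2$, and their sum is at least $c\|v\|^2$. Independence, (5), and the concavity of $\log(1+u)$ on $[0,\eta\|v\|^2]$ give

$$Ee^{-v^THv/2}\le\prod_i(1+u_i)^{-1/2}\le(1+\eta\|v\|^2)^{-c/(2\eta)} .$$

By the choice of $\eta$, the integral $J=\int\|v\|^{4r}e^{-v^THv/2}\,dv$ has $EJ\le C_r$. In particular $J<\infty$ almost surely, which forces $H$ to be invertible. Jensen's inequality for $N(0,H^{-1})$ gives

$$J\ge(\det H)^{-1/2}(\operatorname{tr}H^{-1})^{2r}\ge\|H\|^{-d/2}\|H^{-1}\|^{2r}.$$

By the Cauchy–Schwarz inequality, $E\|H^{-1}\|^r\le(EJ\cdot E\|H\|^{d/2})^{1/2}$, which is bounded. Finally, $H^{-1}\to\Omega^{-1}$ in probability uniformly in $j$, and bounded fifth moments upgrade this to convergence in fourth mean. ∎

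### S.2 Proof of Theorem 4.1

The following lemma is an explicit version of the known stability of barycenters. Its proof is the usual monotonicity argument for a convex problem, applied to the function $S\mapsto\operatorname{tr}(VS+AS^{-1})$ that appears in Bhatia et al. (2019). The eigenvalue bound goes back to Agueh and Carlier (2011).

**Lemma S.2** *Let $A_j$ and $\hat A_j$ $(j=1,\dots,k)$ be symmetric with eigenvalues in $[1/K,K]$, and let $\|\hat A_j-A_j\|\le\delta$. Their barycenters $V$ and $\hat V$ have eigenvalues in $[1/K,K]$, and $\|\hat V-V\|\le2K^4\delta$.*

*Proof.* Put $S_j=V^{-1/2}(V^{1/2}A_jV^{1/2})^{1/2}V^{-1/2}$. Then $V=S_j^{-1}A_jS_j^{-1}$, and (4) says that the $S_j$ average to $I$. Monotonicity of the matrix square root gives $(KV)^{-1/2}\preceq S_j\preceq(V/K)^{-1/2}$. Averaging shows that $V$, and hence each $S_j$, has eigenvalues in $[1/K,K]$. The same holds with hats.

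Let $F_j=\hat S_j^{-1}-S_j^{-1}$. Since $F_j\hat S_jF_j=F_j+S_j^{-1}(\hat S_j-S_j)S_j^{-1}$,

$$\operatorname{tr}(A_jF_j)+\operatorname{tr}\{V(\hat S_j-S_j)\}=\operatorname{tr}(A_jF_j\hat S_jF_j)\ge K^{-2}\|F_j\|^2. \tag{7}$$

The second term on the left averages to zero over $j$. Average (7), and add the same inequality with the hatted and unhatted matrices exchanged. With $\phi=k^{-1}\sum_j\|F_j\|$, this gives

$$2K^{-2}\phi^2\le\frac1k\sum_j\operatorname{tr}\{(A_j-\hat A_j)F_j\}\le\delta\phi ,$$

so $\phi\le K^2\delta/2$. For each $j$,

$$\hat V-V=F_j\hat A_j\hat S_j^{-1}+S_j^{-1}(\hat A_j-A_j)\hat S_j^{-1}+S_j^{-1}A_jF_j .$$

Taking norms and averaging gives $\|\hat V-V\|\le2K^2\phi+K^2\delta\le2K^4\delta$. ∎

To prove the theorem, take $A_j=n\Sigma_j=H_j^{-1}$ and $\hat A_j=n\hat\Sigma_j$, so that $V=n\overline\Sigma$ and $\hat V=n\hat{\overline\Sigma}$. Set

$$K=2\max_{j\ge1}(\|H_j\|+\|H_j^{-1}\|),\qquad \delta=\max_{j\ge1}\big(\sqrt n\|\hat\mu_j-\mu_j\|+\|\hat A_j-A_j\|\big).$$

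Then $K\ge2$ and the eigenvalues of $A_j$ lie in $[2/K,K/2]$, so Lemma S.2 applies whenever $K\delta\le1$.

Couple $\theta_j=\mu_j+\Sigma_j^{1/2}\xi$ with $\overline\theta=\overline\mu+\overline\Sigma^{1/2}\xi\sim\overline\Pi_n$, where $\xi$ is standard normal. Then

$$\begin{aligned}\sqrt n(\overline\theta_T-\overline\theta)={}&\sqrt n(\hat{\overline\mu}-\overline\mu)+(\hat V^{1/2}-V^{1/2})\xi\\&+\hat V^{1/2}\hat A_j^{-1/2}\big\{\sqrt n(\mu_j-\hat\mu_j)+(A_j^{1/2}-\hat A_j^{1/2})\xi\big\}.\end{aligned} \tag{8}$$

Take root mean squares over $\xi$, and use (6) and Lemma S.2. When $K\delta\le1$, we obtain

$$\sqrt n\,W_2(\overline\Pi_T,\overline\Pi_n)\le\delta+2K^{9/2}\delta+K(\delta+K^{1/2}\delta)\le5K^5\delta. \tag{9}$$

It remains to show that $K^5\delta\to0$. Since $k\le n$ eventually, Lemma S.1 and Markov's inequality give $\Pr(K>n^{\alpha/14})\le C_rn^{1-r\alpha/14}$ for large $n$. This is summable when $r$ is large. By the Borel–Cantelli lemma, almost surely $K\le n^{\alpha/14}$ for all large $n$.

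Fix such a data sequence. Apply A3 to the coordinates of the standardized draws $\Sigma_j^{-1/2}(\theta_j^{(t)}-\mu_j)$ and to their pairwise products. By Chebyshev's inequality and a union bound, their empirical means and covariance matrices are within $O_{P^k}\{(k/T)^{1/2}\}=O_{P^k}(n^{-\alpha/2})$ of $0$ and $I$, simultaneously in $j$. Undoing the standardization gives $\delta=O_{P^k}(Kn^{-\alpha/2})$. Therefore $K^5\delta=O_{P^k}(n^{-\alpha/14})$, and (9) completes the proof. ∎

### S.3 Proof of Theorem 4.2

*Covariance matrices.* Let $\nu_j=N(0,\Sigma_j)$ and $\overline\nu=N(0,\overline\Sigma)$. Translating a coupling shows that

$$W_2^2(\Pi_n,\overline\Pi_n)=\|\overline\mu-\mu_0\|^2+W_2^2(\nu_0,\overline\nu). \tag{10}$$

By (4), $\overline\nu$ is the barycenter of $\nu_1,\dots,\nu_k$. Use the triangle inequality, then the minimality of $\overline\nu$, and then the coupling $(\Sigma_0^{1/2}\xi,\Sigma_j^{1/2}\xi)$:

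$$\begin{aligned}W_2^2(\nu_0,\overline\nu)&\le\frac2k\sum_{j=1}^k\{W_2^2(\nu_0,\nu_j)+W_2^2(\overline\nu,\nu_j)\}\\&\le\frac4k\sum_{j=1}^kW_2^2(\nu_0,\nu_j)\le\frac4{nk}\sum_{j=1}^k\|H_0^{-1/2}-H_j^{-1/2}\|^2 .\end{aligned}$$

By (6) and Lemma S.1, $H_j^{-1/2}\to\Omega^{-1/2}$ in mean square, uniformly in $j\ge0$. Hence $nE\,W_2^2(\nu_0,\overline\nu)\to0$.

*Means.* As in Srivastava et al. (2018), we use the linearity of the posterior means in the noise. By (3),

$$\overline\mu-\mu_0=\frac1n\sum_{i=1}^nM_iG_i^T\varepsilon_i,\qquad M_i=\frac n{km}\sum_{j\ge1:\ i\in\mathcal I_j}H_j^{-1}-H_0^{-1}.$$

Thus

$$v_n:=nE(\|\overline\mu-\mu_0\|^2\mid b)=\frac1n\sum_i\|M_iG_i^T\|^2 .$$

Write $M_i=(N_i-1)\Omega^{-1}+\Delta_i$. Lemma S.1 and A1 give $(E\|\Delta_i\|^4)^{1/4}\le(N_i+1)\,o(1)$, uniformly in $i$. Put $r_n=n^{-1}\sum_i\|\Delta_iG_i^T\|^2$. The Cauchy–Schwarz inequality, (5), and $(N_i+1)^2\le2(N_i-1)^2+8$ yield

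$$Er_n\le o(1)\,\frac1n\sum_i(N_i+1)^2a_i=o(1+\rho_n). \tag{11}$$

Therefore $Ev_n\le C\rho_n+o(1)$. With (10), this proves the stated bound and the sufficiency of $\rho_n\to0$. For disjoint subsets, $(N_i-1)^2=1-N_i$, so

$$\rho_n=\operatorname{tr}EH_0-\frac mn\sum_{j=1}^k\operatorname{tr}EH_j\to0 .$$

*Necessity.* Suppose that $\sqrt n\,W_2(\Pi_n,\overline\Pi_n)\to0$ in probability. By (10), and by (5) conditionally on $b$,

$$E(1+v_n)^{-1/2}\ge Ee^{-n\|\overline\mu-\mu_0\|^2/2}\to1 ,$$

so $v_n\to0$ in probability. If $\rho_n\ge c>0$ along a subsequence, then along it (11) gives

$$Y_n:=\frac1{n\rho_n}\sum_i(N_i-1)^2\|G_i\|^2\le\frac{C(v_n+r_n)}{\rho_n}\to0\quad\text{in probability}.$$

But $Y_n$ is the squared norm of a Gaussian vector and $EY_n=1$. By (5), $Ee^{-Y_n/2}\le2^{-1/2}$, a contradiction. ∎

### S.4 Proof of Corollary 4.3

Theorems 4.1 and 4.2 give $\omega:=W_2(\overline\Pi_T,\Pi_n)=o(n^{-1/2})$ in joint probability. Both laws are Gaussian. They have a jointly Gaussian optimal coupling, since the cost of a coupling depends only on its first two moments. Applying the Cauchy–Schwarz inequality and (5) to this coupling gives

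$$W_2(f\overline\Pi_T,f\Pi_n)\le C\{1+(\|\mu_0\|^2+\operatorname{tr}\Sigma_0)^{1/2}+\omega\}\,\omega .$$

The factor in braces is bounded in probability, because $E\|\mu_0-\theta_0\|^2=E\operatorname{tr}\Sigma_0=O(1/n)$. ∎

### S.5 Proof of Proposition 4.4

An improper posterior belongs to no $\mathcal F(Q)$, so we may assume that the stacked design $X$ has full column rank. Let $R=\operatorname{diag}(R_i)$. Choose $U$ whose columns form a basis of the null space of $X^T$, normalized so that $\sigma_0^2U^TRU=I$. Put

$$w=U^Ty,\qquad B(L)=U^T\operatorname{diag}(Z_iLL^TZ_i^T)\,U .$$

Integrating out $\beta$ and then $b$ leaves a constant multiple of the $N\{0,I+B(L)\}$ density at $w$, as in Harville (1974). The posterior density $\pi_w$ of $L$ is therefore proportional to

$$h_w(L)=g(L)\,e^{w^T\Gamma(L)w},\qquad g=\det(I+B)^{-1/2}\le1,\qquad 0\preceq\Gamma=\tfrac12\{I-(I+B)^{-1}\}\preceq\tfrac12I .$$

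Propriety requires $\int g<\infty$, which we now assume. In particular, $B\not\equiv0$.

For integers $r\ge1$, let $\Psi_r(w)=(\int h_w^{r+1}/\int h_w)^{1/r}$, the $L^r(\pi_w)$ norm of $h_w$. Restricting $L$ to a positive diagonal leaves $\Psi_r$ unchanged, because $h_w$ is invariant under sign changes of the columns of $L$. Both integrals are entire functions of $w$ by dominated convergence, so $\Psi_r$ is real analytic. The ratio

$$\frac{\Psi_r(w)}{\Psi_1(w)}=\frac{(\int\pi_w^{r+1})^{1/r}}{\int\pi_w^2}$$

is invariant under invertible affine transformations of the posterior. It therefore takes a single value on the set of $w$ whose posterior lies in $\mathcal F(Q)$. Level sets of a nonconstant real analytic function are Lebesgue null, and $w$ has a density. So it suffices to show that one of these ratios is nonconstant.

Suppose that all of them are constant. In an eigenbasis of $B(L)$, with eigenvalues $\lambda_l\ge0$,

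$$2\log h_w(L)=\sum_l\Big\{\frac{w_l^2\lambda_l}{1+\lambda_l}-\log(1+\lambda_l)\Big\}\le0\qquad\text{if }\|w\|<1 .$$

Since $h_w$ is continuous and $h_w(0)=1$, it follows that $\Psi_r(w)\to1$ as $r\to\infty$ whenever $\|w\|<1$. Hence $\Psi_1$ is constant on the unit ball, and so everywhere.

Now choose $u$ with $\gamma=\sup_Lu^T\Gamma(L)u>0$. The set $\mathcal O=\{L:u^T\Gamma(L)u>3\gamma/4\}$ is open and nonempty, so

$$\Psi_1(tu)\ge e^{\gamma t^2/2}\,\frac{\int_{\mathcal O}g^2}{\int g}\to\infty\qquad\text{as }t\to\infty ,$$

a contradiction. ∎
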